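# Approximate density control of swarms by a vanishing minority under balanced attraction and repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many members of a swarm must be able to lead for the whole swarm to take a prescribed shape? In the leader-follower plasticity model of Maffettone, Boldini, di Bernardo and Porfiri, all agents interact through the same kernel, and exact regulation requires the fraction of plastic agents to exceed an explicit threshold. We show that, once an arbitrarily small error is tolerated, this threshold gives way to a zero-one law. We consider positive-definite pair potentials on a torus, in the limit of short range followed by large strength, and swarms that settle to a steady density. The required fraction tends to zero if the potential has zero integral, that is, if attraction and repulsion balance. Otherwise it tends to one, for every target without flat parts. In the balanced case, it suffices to hold the plastic agents in an open-loop pattern, whatever the initial state. For balanced Morse kernels of strength $A$ and sufficiently short range, with bounded plastic density, the least fraction has order $A^{-2/3}$ in one dimension and $A^{-1}$ in three or more. Finally, we consider $N$ agents with a fixed band-limited potential shape, range of order $N^{-1/d}$ and strength polynomial in $N$. A number of leaders depending only on the accuracy then holds the swarm, in the long run, near any target in Wasserstein distance.

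## 1 Introduction

A recurring goal in swarm engineering is to organize many agents by acting on few. Animal groups suggest that this is possible. In the simulations of Couzin et al. [2], a small informed minority sets the direction of travel without being recognized by the others, and the proportion needed falls as the group grows. A spatial density is a much richer objective than a direction, and it is not clear that an unrecognized minority can impose one.

Maffettone et al. [1] introduced a model in which this question can be posed precisely. A fraction $p$ of the agents is plastic and can switch between leading and following. The others always follow. Interactions are blind to roles, and the target concerns the entire collective. The target is a feasible steady state exactly when $p$ exceeds an explicit threshold $\hat p$, which is typically of order one. Convergence is proved under a smallness condition on the target, assuming that the leaders' density stays positive.

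One might hope to lower the threshold by strengthening the interactions. However, the followers exert the same forces as the leaders, so they also become better at screening them. This difficulty is absent from the model of [3], where followers do not interact with each other. Other routes to sparse actuation use herders that chase selected agents [4], or a control particle that pushes the others one at a time through a singular kernel [5]. For finite swarms, long-time local guarantees have been obtained when every agent is actuated [6], and certifying density controllers at the agent level is listed as the leading open challenge in [7].

Here, we identify the strong, short-range, positive-definite interactions that a vanishing minority can exploit. They are those whose potential integrates to zero. For Morse potentials, this is the boundary between the H-stable and catastrophic regimes [8]. Such a swarm resists density variations at the interaction range but is soft at long wavelengths. We hold the plastic agents at the target density on a sparse grid of small stations. At each station, the total density is then at least the target. Stiffness propagates this inequality between stations, and conservation of mass turns it into an approximate equality.

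This mechanism gives global regulation with any $p>0$ (Theorem 5). For a class of potentials that includes the balanced Morse potential, it also gives tracking of moving targets (Theorem 6). We prove that balance is necessary for swarms that settle (Theorem 8), and find the least plasticity for Morse potentials, up to constants, when $d\ne2$ (Theorem 9). For $N$ agents and a suitable potential, with range and strength scaled with $N$, the number of leaders stays bounded as $N\to\infty$ (Corollary 11). To our knowledge, neither the zero-one law nor this bound has appeared before.

Several ingredients have precedents. Short-range social forces are known to produce a gradient energy [9], small obstacles can have a macroscopic effect through their capacity [10], and band-limited potentials are familiar from stealthy particle systems [11]. Lemma 4 is the convexity argument of [12, 13]. The transport estimate in Appendix A adapts the commutator method of [14, 15], and Appendix B uses classical lattice rules [16].

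Sec. 2 sets up the problem and states the zero-one law. Sec. 3 constructs the control, and Sec. 4 proves the lower bounds. Sec. 5 treats finitely many agents, and Sec. 6 discusses limitations.

## 2 Problem Statement

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge1$. We normalize Lebesgue measure on $\Omega$ so that the uniform density is $1$, and write $|x|$ for the distance to the origin. The model of [1] is

$$
\begin{aligned}
\rho^L_t+\nabla\cdot(\rho^Lu+\rho^Lv)&=D\Delta\rho^L+q,\\
\rho^F_t+\nabla\cdot(\rho^Fv)&=D\Delta\rho^F-q,\\
\eta_t+\nabla\cdot(\eta v)&=D\Delta\eta .
\end{aligned}\tag{1}
$$

Here $\rho^L$, $\rho^F$ and $\eta$ are the densities of leaders, plastic followers and non-plastic followers, and $D>0$ is fixed. The plastic density is $\mu=\rho^L+\rho^F$, the total density is $\rho=\mu+\eta$, and $v=f*\rho$. The masses $p=\int\mu\in(0,1)$ and $\Phi=\int\eta=1-p$ are conserved. Initial conditions are smooth, with $\rho^L,\rho^F>0$ and $\eta\ge0$.

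A control $(u,q)$ is *admissible* if $u$ is bounded and $q=\kappa_{FL}\rho^F-\kappa_{LF}\rho^L$ with bounded nonnegative rates. The swarm *settles at* $\rho_\infty$ if $\|\rho(t)-\rho_\infty\|_1\to0$.

We take $f=-\nabla U$, where

$$
U(x)=AD\,(2\pi/\varepsilon)^d\sum_{l\in\mathbb Z^d}w\Big(\frac{x+2\pi l}{\varepsilon}\Big).\tag{2}
$$

The parameter $A>0$ is the strength relative to the noise, and $\varepsilon\in(0,1]$ is the range. Throughout, the *shape* $w:\mathbb R^d\to\mathbb R$ is even and Lipschitz, $|w|+|\nabla w|\le C(1+|x|)^{-d-1}$, and $\Delta w$ is a finite measure. With $\hat w(\xi)=\int_{\mathbb R^d}w(x)e^{-i\xi\cdot x}dx$, the Fourier coefficients of $U/D$ are
$$\tau(k)=A\hat w(\varepsilon k).$$

We call $w$ *stable* if $\hat w\ge0$ everywhere and $\hat w(\xi)>0$ for $0<|\xi|_\infty\le2$. The number $2$ only fixes the unit of length. We call $w$ *balanced* if $\int w=0$.

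**Example.** The Morse shape $w(x)=e^{-|x|}-\alpha e^{-|x|/\lambda}$, with $\lambda>1$ and $\alpha\ge0$, has
$$
\hat w(\xi)=c_d\Big[(1+|\xi|^2)^{-\frac{d+1}2}-\alpha\lambda^d(1+\lambda^2|\xi|^2)^{-\frac{d+1}2}\Big].
$$
It is stable for $\alpha\le\lambda^{-d}$ and balanced for $\alpha=\lambda^{-d}$. For $d=1$, (2) gives the kernel used in [1], with $L_r=\varepsilon$, $L_a=\lambda\varepsilon$ and $A=L_r/(2\pi D)$.

Set $G[\rho]=e^{-U*\rho/D}/\int e^{-U*\rho/D}$. The threshold of [1] for a target $\bar\rho$ is

$$
\hat p(\bar\rho)=1-\min_\Omega\ \bar\rho/G[\bar\rho].\tag{3}
$$

We study its approximate counterpart. Let $P(\delta,A,\varepsilon)$ be the infimum of those $p$ for which, from every initial condition of plastic mass $p$, some admissible control makes the swarm settle within $L^1$ distance $\delta$ of $\bar\rho$. We set $P=1$ if there is no such $p$.

**Theorem 1 (Zero-one law).** *Let $w$ be stable, and let $\bar\rho$ be a probability density whose level sets have measure zero. Then*

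$$
\lim_{\delta\to0}\ \lim_{A\to\infty}\ \lim_{\varepsilon\to0}P(\delta,A,\varepsilon)=
\begin{cases}0,&\int w=0,\\ 1,&\int w\ne0,\end{cases}\tag{4}
$$

*where the inner limits may be read as either upper or lower limits.*

The two cases are proved in Theorems 5 and 8.

**Remark.** For a balanced shape and a continuous target, $U*\bar\rho\to0$ uniformly as $\varepsilon\to0$. Hence $\hat p(\bar\rho)\to1-\min\bar\rho$, which can be close to one. This is consistent with (4), because $\hat p$ is very sensitive to fine structure in its argument.

We write $\mathcal W$ for the 1-Wasserstein distance, $\mathrm{KL}(a|b)=\int a\log(a/b)$, and $\hat\nu(k)=\int e^{-ik\cdot x}d\nu$. For a stable shape, the interaction seminorm and the free energy are

$$
|\nu|_\tau^2=\sum_{k\ne0}\tau(k)|\hat\nu(k)|^2,\qquad
\mathcal F(\eta,\mu)=\int\eta\log\eta+\tfrac12|\eta+\mu|_\tau^2 .\tag{5}
$$

Since $\eta\log\eta\ge-1$,

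$$
|\eta+\mu|_\tau^2\le2\mathcal F(\eta,\mu)+2.\tag{6}
$$

Products of Jackson kernels [17, Ch. 7] give even trigonometric polynomials $J_n$, of degree at most $n$ in each variable, such that

$$
J_n\ge0,\qquad\int J_n=1,\qquad\int|x|^2J_n\le C_d/n^2 .\tag{7}
$$

Constants $C_d$ depend only on $d$. All constants may change from line to line.

## 3 Pinning Control

In this section, $w$ is stable.

### 3.1 Design of the plastic density

For integers $m\ge4$ and $n\ge1$, define

$$
\Theta(x)=J_n(mx),\qquad
\Lambda=\sum_{0<|j|_\infty\le n}\ \max_{|k|_\infty\le m/4}\frac1{\tau(mj+k)} .\tag{8}
$$

The weight $\Theta$ is concentrated near a grid of $m^d$ points. The next lemma says that a measure of low energy that dominates the target near this grid is close to the target.

**Lemma 2 (Pinning inequality).** *Let $\rho,\sigma$ be probability measures, and let $\mu$ be a nonnegative measure with $\mu\le\rho$ and $\mu\le\sigma$. If $\Lambda<\infty$, then*

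$$
\mathcal W(\rho,\sigma)\le C_d\Big[\frac1m+\int\Theta\,d(\sigma-\mu)+\Lambda^{1/2}|\rho-\sigma|_\tau\Big].\tag{9}
$$

**Proof.** By Kantorovich duality, it suffices to bound $\int\psi\,d(\sigma-\rho)$ from above for every 1-Lipschitz $\psi$. The masses agree, so we may add a constant and assume $0\le\psi\le\pi\sqrt d$.

The function $\varphi=J_{\lfloor m/4\rfloor}*\psi$ is 1-Lipschitz and satisfies $0\le\varphi\le\pi\sqrt d$ and $\|\varphi-\psi\|_\infty\le C_d/m$. Write
$$
\int\varphi\,d(\sigma-\rho)=\int\varphi\Theta\,d(\sigma-\rho)+\int\varphi(\Theta-1)\,d(\rho-\sigma).
$$
Since $\varphi\Theta\ge0$,

$$
\int\varphi\Theta\,d\rho\ge\int\varphi\Theta\,d\mu.\tag{10}
$$

The first term is therefore at most $\pi\sqrt d\int\Theta\,d(\sigma-\mu)$.

The function $\varphi(\Theta-1)$ has Fourier coefficients $\hat\varphi(k)\hat J_n(j)$ at the frequencies $mj+k$ appearing in (8). These frequencies are distinct and nonzero, and $|\hat J_n|\le1$. By the Cauchy–Schwarz inequality, the second term is at most $\|\varphi\|_2\Lambda^{1/2}|\rho-\sigma|_\tau$. ∎

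Unless stated otherwise, we take $m=\lfloor1/(n\varepsilon)\rfloor$. If $m\ge4$, the frequencies in (8) satisfy $1/(2n)\le\varepsilon|mj+k|_\infty\le2$. Stability then gives

$$
\Lambda\le C_n/A,\tag{11}
$$

where $C_n$ depends only on $n$ and $w$.

Given a target probability measure $\bar\rho$ and an integer $\ell\ge1$, we use the smoothed target

$$
\sigma=(1-1/\ell)\,J_\ell*\bar\rho+1/\ell .\tag{12}
$$

It has degree at most $\ell$, and it satisfies $1/\ell\le\sigma\le(2\ell+1)^d$ and $\mathcal W(\sigma,\bar\rho)\le C_d/\ell$. If $\bar\rho$ is a density, then $\sigma\to\bar\rho$ in $L^1$ as $\ell\to\infty$. A target that is already a positive trigonometric polynomial of degree $\ell$ can itself serve as $\sigma$.

Choose a smooth profile $\chi:\Omega\to(0,1]$ with $\int\chi=p$ and $\chi=1$ on $\{|x|\le r_0\}$. Adding a bump to a constant gives such a profile with $r_0=c_dp^{1/d}$. By reducing $r_0$, we can also make $\|\chi-p\|_1$ as small as we wish. For $m>\ell$, the desired plastic density is

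$$
\bar\mu(x)=\sigma(x)\chi(mx).\tag{13}
$$

For bounded $h$, the spectrum of $h(mx)$ lies in $m\mathbb Z^d$, which meets that of $\sigma$ only at zero. Hence

$$
\int\sigma(x)h(mx)\,dx=\int h .\tag{14}
$$

In particular $\int\bar\mu=p$, and (7) gives

$$
\int\Theta\,(\sigma-\bar\mu)=\int J_n(1-\chi)\le\frac{C_d}{(nr_0)^2}.\tag{15}
$$

### 3.2 Design of the velocity field and of the reacting term

**Lemma 3 (Realization).** *Let $\mu>0$ and $\theta\in(0,1)$ be smooth functions on $\Omega\times[0,\infty)$, eventually independent of time, with $\int\mu=p$. Suppose that $\rho^L=\theta\mu$ and $\rho^F=(1-\theta)\mu$ at $t=0$. Then an admissible control maintains these identities for all $t$.*

**Proof.** Let $\eta$ solve the last equation of (1) with $v=f*(\eta+\mu)$. The drift is bounded by $\|f\|_\infty$ and is as regular as $\eta+\mu$. By standard parabolic theory, the solution is global, unique, smooth, uniformly bounded, and positive for $t>0$. Thus $\nabla\cdot v=-\Delta U*\rho$ is bounded as well.

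Define $\rho^L,\rho^F$ by the stated identities, solve $\Delta\zeta=-\mu_t$, and set

$$
u=\frac{\nabla\zeta+D\nabla\mu-\mu v}{\rho^L},\qquad
q=D\Delta\rho^F-\rho^F_t-\nabla\cdot(\rho^Fv).\tag{16}
$$

Substitution verifies the second equation of (1) and the sum of the first two. Both plastic densities are bounded away from zero. Therefore $u$, $\kappa_{FL}=q_+/\rho^F$ and $\kappa_{LF}=q_-/\rho^L$ are bounded. ∎

Fix a desired leaders-to-followers mass ratio $\hat r>0$. The *pinning control* is (16), where $(\mu,\theta)$ moves by a smooth convex interpolation from its initial value to $(\bar\mu,\hat r/(1+\hat r))$ during $[0,1]$ and then stays there. It keeps $\rho^L,\rho^F>0$ at all times, and gives $\int\rho^L/\int\rho^F=\hat r$ for $t\ge1$.

**Remark.** The pattern (13) uses the interaction range, but not $A$, $D$ or the followers' state. The control (16) that maintains it uses $D$ and the local drift $v$.

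### 3.3 Stability analysis

**Lemma 4 (Relaxation of the followers).** *Let $\mu\ge0$ be a time-independent density of mass $p$. There is a unique solution of $\eta_\infty=\Phi G[\eta_\infty+\mu]$, and it minimizes $\mathcal F(\cdot,\mu)$ among densities of mass $\Phi$. If $\mu$ is smooth and is the plastic density for $t\ge1$, then $\mathcal F(\eta(t),\mu)$ converges to its minimum and $\eta(t)\to\eta_\infty$ in $L^1$, both exponentially.*

**Proof.** Write $G_\eta=\Phi G[\eta+\mu]$ and omit $\mu$ from $\mathcal F$. The map $\eta\mapsto G_\eta$ is continuous in $L^1$ and sends densities of mass $\Phi$ into a bounded set of Lipschitz functions. Schauder's theorem gives a fixed point $\eta_\infty$.

Expanding the square in (5) gives

$$
\mathcal F(\eta')-\mathcal F(\eta)=\mathrm{KL}(\eta'|G_\eta)-\mathrm{KL}(\eta|G_\eta)+\tfrac12|\eta'-\eta|_\tau^2 .\tag{17}
$$

Using this identity with $\eta_\infty$ in each position yields
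$$
\mathrm{KL}(\eta|\eta_\infty)\le\mathcal F(\eta)-\mathcal F(\eta_\infty)\le\mathrm{KL}(\eta|G_\eta).
$$
This proves minimality and uniqueness.

Along the dynamics, $\frac d{dt}\mathcal F=-D\int\eta|\nabla\log(\eta/G_\eta)|^2$. The oscillation of $\log G_\eta$ is at most that of $U/D$. The torus satisfies a logarithmic Sobolev inequality, and bounded perturbations of the log-density preserve it [18]. Hence $\frac d{dt}\mathcal F\le-c\,\mathrm{KL}(\eta|G_\eta)$, with $c>0$ independent of time. Gronwall's and Pinsker's inequalities finish the proof. ∎

**Theorem 5 (Global regulation by any minority).** *Let $w$ be stable and balanced, $p\in(0,1)$ and $\delta>0$. Under the pinning control, the swarm settles exponentially at a density $\rho_\infty$ that does not depend on the initial condition. The parameters $\ell,\chi,n$ can be chosen to give either of the following.*

*(i) There are $A_0,\varepsilon_0>0$, depending only on $w,p,\delta$, such that $\mathcal W(\rho_\infty,\bar\rho)\le\delta$ for every target probability measure $\bar\rho$, whenever $A\ge A_0$ and $\varepsilon\le\varepsilon_0$.*

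*(ii) For a given target density $\bar\rho$, there is $A_1$ such that $\|\rho_\infty-\bar\rho\|_1\le\delta$ whenever $A\ge A_1$ and $\varepsilon\le\varepsilon_1(A)$, where $\varepsilon_1(A)>0$.*

**Proof.** By Lemmas 3 and 4, the swarm settles exponentially at $\rho_\infty=\eta_\infty+\bar\mu$. The density $\eta_0=\sigma-\bar\mu$ is nonnegative and has mass $\Phi$, so

$$
\mathcal F(\eta_\infty,\bar\mu)\le\mathcal F(\eta_0,\bar\mu)\le\log\|\sigma\|_\infty+\tfrac12|\sigma|_\tau^2 .\tag{18}
$$

Both $\rho_\infty$ and $\sigma$ dominate $\bar\mu$. Combining (6), (9), (15) and (18) gives

$$
\mathcal W(\rho_\infty,\sigma)\le\frac{C_d}m+\frac{C_d}{(nr_0)^2}+C\Big[\Lambda\big(1+|\sigma|_\tau^2\big)\Big]^{1/2},\tag{19}
$$

where $C$ depends only on $d$ and an upper bound for $\sigma$. This estimate holds for every $m>\max(3,\ell)$ for which $\Lambda<\infty$.

(i) By (11),
$$
\Lambda(1+|\sigma|^2_\tau)\le C_n\Big[A^{-1}+(2\ell+1)^d\max_{|k|_\infty\le\ell}\hat w(\varepsilon k)\Big].
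$$
Because $\hat w(0)=0$, this tends to zero as $A\to\infty$ and $\varepsilon\to0$, uniformly in the target. Choose $\ell$ with $\mathcal W(\sigma,\bar\rho)\le\delta/2$, fix $\chi$, take $n$ large, and finally choose $A_0$ and $\varepsilon_0$.

(ii) The first inequality in (18) and the identity $\eta_0-\eta_\infty=\sigma-\rho_\infty$ give
$$
\mathrm{KL}(\eta_\infty|\Phi\sigma)\le\mathrm{KL}(\eta_0|\Phi\sigma)+\int(\sigma-\rho_\infty)\log\sigma+\tfrac12|\sigma|_\tau^2 .
$$
By the log-sum inequality, $\mathrm{KL}(\rho_\infty|\sigma)\le\mathrm{KL}(\eta_\infty|\Phi\sigma)+\mathrm{KL}(\bar\mu|p\sigma)$. Using (14), we obtain
$$
\mathrm{KL}(\rho_\infty|\sigma)\le\int\Big[\chi\log\frac\chi p+(1-\chi)\log\frac{1-\chi}{1-p}\Big]
+\|\nabla\log\sigma\|_\infty\mathcal W(\rho_\infty,\sigma)+\tfrac12|\sigma|_\tau^2 .
$$
Choose $\ell$ with $\|\sigma-\bar\rho\|_1\le\delta/2$. The first term is small if $\|\chi-p\|_1$ is small. By (19), the second is then small for large $n$, large $A$ and small $\varepsilon$. At fixed $A$, the third tends to zero with $\varepsilon$. Pinsker's inequality concludes. ∎

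### 3.4 Tracking

The rate in Lemma 4 may be very small. However, once the swarm has relaxed, it can be reshaped in a prescribed time by moving the stations. For this result we assume that $w$ is radial, that $\hat w$ is positive and $C^1$ away from the origin, and that

$$
|\xi|\,|\nabla\hat w(\xi)|\le\gamma\,\hat w(\xi)\qquad(\xi\ne0)\tag{20}
$$

for some $\gamma$. The balanced Morse shape qualifies, since $d\log\hat w/d\log|\xi|$ tends to $2$ at zero and to $-(d+1)$ at infinity.

Let $\sigma(t)$ be a smooth path of positive probability densities, constant for $t\ge t_f$, with $\sigma(0)$ a trigonometric polynomial. The field $b=-\sigma^{-1}\nabla\Delta^{-1}\sigma_t$ satisfies $\sigma_t+\nabla\cdot(\sigma b)=0$. Let $Y_t$ be its flow. Using Lemma 3, we impose the push-forward
$$\mu(t)=(Y_t)_\#\mu(0),\qquad \mu(x,0)=\sigma(x,0)\chi(mx).$$
We assume that

$$
\mathcal F(\eta(0),\mu(0))\le1+\log\|\sigma(0)\|_\infty+\tfrac12|\sigma(0)|_\tau^2 .\tag{21}
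$$

This holds if $\rho(0)=\sigma(0)$. By Lemma 4 and (18), it also holds after regulating to $\sigma(0)$ for a finite time from any initial condition.

**Theorem 6 (Tracking).** *Let $w$ be balanced and satisfy the assumptions above. For every such path, every $p\in(0,1)$ and every $\delta>0$, there are $\chi,n,A_0,\varepsilon_0$ such that (21) implies*
$$\sup_{t\ge0}\mathcal W(\rho(t),\sigma(t))\le\delta$$
*whenever $A\ge A_0$ and $\varepsilon\le\varepsilon_0$.*

**Proof.** Here $C$ depends only on $w$, $D$ and the path. Put $\tau_1=\tau(1,0,\dots,0)$. Appendix A shows that every smooth probability density $\nu$ satisfies

$$
\frac1D\Big|\int\nu\,b\cdot\nabla(U*\nu)\Big|\le C\big(|\nu|_\tau^2+\tau_1\big).\tag{22}
$$

Let $V=U*\rho/D$ and $g=\log\eta+V$. Using $\mu=\rho-\eta$,
$$
\begin{aligned}
\frac{d\mathcal F}{dt}&=-D\int\eta|\nabla g|^2+\int\mu\,b\cdot\nabla V\\
&=-\int\eta\big(D|\nabla g|^2+b\cdot\nabla g+\nabla\cdot b\big)+\int\rho\,b\cdot\nabla V\\
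&\le\frac{\|b\|_\infty^2}{4D}+\|\nabla\cdot b\|_\infty+C\big(|\rho|_\tau^2+\tau_1\big).
\end{aligned}
$$
By (20), $\tau(k)\le|k|^\gamma\tau_1$ for $k\neq0$, so $|\sigma(0)|_\tau^2\le C\tau_1$. Apply (6), (21) and Gronwall's inequality on $[0,t_f]$. After $t_f$, the free energy does not increase. Thus $|\rho(t)|_\tau^2\le C(1+\tau_1)$ for all $t$.

Fix $t$ and set $\nu(s)=(Y_s\circ Y_t^{-1})_\#\rho(t)$ for $0\le s\le t$. This curve solves the continuity equation with velocity $b$, which vanishes after $t_f$. Hence (22) bounds the absolute value of $\frac d{ds}\frac12|\nu(s)|_\tau^2$, and $|\nu(0)|_\tau^2\le C(1+\tau_1)$.

Since $\rho(t)\ge\mu(t)$, we have $\nu(0)\ge\mu(0)$. Apply Lemma 2 to $\nu(0)$ and $\sigma(0)$, and push forward by the uniformly Lipschitz map $Y_t$. With (11) and (15), this gives
$$
\mathcal W(\rho(t),\sigma(t))\le C\Big[\frac1m+\frac1{(nr_0)^2}+\Big(C_n\frac{1+\tau_1}A\Big)^{1/2}\Big].
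$$
By balance, $\tau_1/A\to0$ as $\varepsilon\to0$. Fix $\chi$, choose $n$, and then choose $A_0$ and $\varepsilon_0$. ∎

## 4 Lower Bounds on Plasticity

The bounds in this section apply to all admissible controls and all initial conditions.

### 4.1 Necessity of balance

**Lemma 7.** *If the swarm settles at $\rho_\infty$, then $\eta(t)\to\eta_\infty=\Phi G[\rho_\infty]$ in $L^1$. In particular, $\mu_\infty=\rho_\infty-\eta_\infty$ is nonnegative and has mass $p$.*

**Proof.** Since $f$ is bounded, $v\to v_\infty=f*\rho_\infty$ uniformly, and $\eta$ is uniformly bounded. Put $h=\eta/\eta_\infty$. Young's and Poincaré's inequalities give
$$
\begin{aligned}
\frac12\frac d{dt}\int(h-1)^2\eta_\infty&=-D\int|\nabla h|^2\eta_\infty+\int\eta\,(v-v_\infty)\cdot\nabla h\\
&\le-c\int(h-1)^2\eta_\infty+C\|v-v_\infty\|_\infty^2 .
\end{aligned}
$$
The claim follows. ∎

Suppose that $w$ is stable. By Lemma 4, every density $\eta'$ of mass $\Phi$ satisfies

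$$
\mathrm{KL}(\eta_\infty|\Phi)+\tfrac12|\rho_\infty|_\tau^2\le\mathrm{KL}(\eta'|\Phi)+\tfrac12|\eta'+\mu_\infty|_\tau^2 .\tag{23}
$$

If $\mu_\infty\le B$, the choice $\eta'=\Phi$ and Parseval's identity give

$$
\mathrm{KL}(\eta_\infty|\Phi)+\tfrac12|\rho_\infty|_\tau^2\le\tfrac12A\|\hat w\|_\infty Bp .\tag{24}
$$

**Theorem 8 (Unbalanced interactions).** *Suppose that $\int w\ne0$.*

*(i) Let $\bar\rho$ be a probability density whose level sets have measure zero, and let $p_0<1$. There are $\delta,A_0,\varepsilon_0>0$ such that, for $p\le p_0$, $A\ge A_0$ and $\varepsilon\le\varepsilon_0$, the swarm cannot settle within $L^1$ distance $\delta$ of $\bar\rho$.*

*(ii) If $w$ is stable and the swarm settles with $\mu_\infty\le B$, then $\mathcal W(\rho_\infty,1)\le C(\sqrt{Bp}+\varepsilon)$, where $C$ depends only on $w$.*

**Proof.** (i) Suppose not. Then there are $A_i\to\infty$, $\varepsilon_i\to0$ and settled densities $\rho_i\to\bar\rho$ in $L^1$. Their follower densities satisfy $\eta_i\le\rho_i$ and $\int\eta_i\ge1-p_0$.

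Set $g_i=U_i*\rho_i/(A_iD)$. By the approximate identity property, $g_i\to\hat w(0)\bar\rho$ in $L^1$. By Lemma 7, $\eta_i=\exp[A_i(c_i-g_i)]$ for some constants $c_i$.

Fix $\kappa\in(0,1)$ and let $S_i=\{\kappa\le\eta_i\le1/\kappa\}$. On this set, $|g_i-c_i|\le|\log\kappa|/A_i$. Thus, for any $a>0$ and all large $i$,
$$
S_i\subset\{|g_i-\hat w(0)\bar\rho|>a\}\cup\{|\hat w(0)\bar\rho-c_i|\le2a\}.
$$
The measure of the first set tends to zero. The distribution function of $\hat w(0)\bar\rho$ is continuous, hence uniformly continuous. The measure of the second set therefore tends to zero with $a$, uniformly in $c_i$. It follows that $|S_i|\to0$.

Also $|\{\eta_i>1/\kappa\}|\le\kappa$. Since $\kappa$ is arbitrary, $\eta_i\to0$ in measure. The bound $\eta_i\le\rho_i$ gives uniform integrability, so $\int\eta_i\to0$. This is a contradiction.

(ii) Now $\hat w$ is bounded below by a positive constant on $|\xi|_\infty\le2$. Thus (24) yields
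$$\sum_{0<|k|_\infty\le1/\varepsilon}|\hat\rho_\infty(k)|^2\le CBp.$$
Replacing a 1-Lipschitz test function by its convolution with $J_{\lfloor1/\varepsilon\rfloor}$ costs $C\varepsilon$. The Cauchy–Schwarz inequality bounds what remains by $C\sqrt{Bp}$. ∎

Theorems 5(ii) and 8(i) together prove Theorem 1. Theorem 8(ii) quantifies screening: without balance, a small minority of bounded density leaves a short-range swarm nearly uniform, however strong the interactions are.

### 4.2 Least plasticity for Morse interactions

**Theorem 9 (Sharp orders).** *Let $w$ be a balanced Morse shape and $d\ne2$. Let the target $\sigma$ be a nonconstant positive trigonometric polynomial. Fix $B\ge\|\sigma\|_\infty$ and $0<\delta\le\mathcal W(\sigma,1)/2$. Let $P_B$ be the infimum of those $p$ for which the swarm can settle with $\mathcal W(\rho_\infty,\sigma)\le\delta$ and $\mu_\infty\le B$. For all large $A$ and all $\varepsilon\le A^{-1/2}$,*
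$$
P_B\asymp\begin{cases}A^{-2/3},&d=1,\\ A^{-1},&d\ge3,\end{cases}
$$
*with constants depending only on $w,\sigma,B,\delta$. The pinning control attains these orders from every initial condition.*

**Proof.** *Upper bounds.* We use (19). Note that $\bar\mu\le B$ and $|\sigma|_\tau^2\le CA\varepsilon^2\le C$. Take $r_0=c_dp^{1/d}$ and $n=\lceil Rp^{-1/d}\rceil$, with $R\ge1$ so large that the second term of (19) is at most $\delta/3$. It remains to make $1/m$ and $\Lambda$ small.

For $d\ge3$, let $p=C_1/A$ and $m=\lfloor1/(n\varepsilon)\rfloor$. Then $m\to\infty$ as $A\to\infty$. Since $\hat w(\xi)\ge c|\xi|^2$ on $|\xi|_\infty\le2$,
$$
\Lambda\le\frac CA\sum_{0<|j|_\infty\le n}\frac{n^2}{|j|^2}\le\frac{Cn^d}A\le\frac{CR^d}{C_1}.
$$

For $d=1$, let $p=C_1A^{-2/3}$ and $m=\lfloor n^{-3/4}/\varepsilon\rfloor$. Then $n^{3/2}\le(2R/C_1)^{3/2}A$, so $m\ge\lfloor(C_1/2R)^{3/4}\rfloor$. In this dimension $\hat w(\xi)\asymp\min(\xi^2,\xi^{-2})$, and hence
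$$
\Lambda\le\frac CA\sum_{j=1}^n\big[(\varepsilon mj)^{-2}+(\varepsilon mj)^2\big]\le\frac{Cn^{3/2}}A\le C\Big(\frac R{C_1}\Big)^{3/2}.
$$
In both cases a large constant $C_1$ suffices.

*Lower bounds.* We may assume that $p$ is smaller than a fixed positive constant. Since $\mathcal W(\rho_\infty,1)\ge\delta$, we have $\|\eta_\infty-\Phi\|_1\ge\delta/(\pi\sqrt d)-2p$. Pinsker's inequality gives $\mathrm{KL}(\eta_\infty|\Phi)\ge c>0$. Then (24) implies $p\ge c/A$, which settles the case $d\ge3$.

For $d=1$, we construct a better competitor in (23). Put
$$
z=pA^{2/3},\qquad a=\varepsilon A^{-1/6},\qquad h=\varepsilon A^{1/2}.
$$
It suffices to show that, when $z$ is small, the right-hand side of (23) can be made at most $Cz$.

Write $\langle\nu\rangle_a(x)$ for the average of $\nu$ over $[x-a,x+a]$. Let $Z=\{\langle\mu_\infty\rangle_{2a}>1/8\}$, and split $\mu_\infty=\mu_1+\mu_2$ with $\mu_1=\mu_\infty1_Z$. If $[x-a,x+a]$ contains a point $y\notin Z$, then $\langle\mu_2\rangle_a(x)\le2\langle\mu_\infty\rangle_{2a}(y)\le1/4$. Otherwise this average is zero. Hence
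$$
\langle\mu_2\rangle_a\le\tfrac14,\qquad\int\langle\mu_2\rangle_a^2\le p/4 .
$$

A maximal $4a$-separated subset of $Z$ has at most $4\pi p/a$ points. Indeed, the open intervals of radius $2a$ around them are disjoint, and each carries mass at least $a/(4\pi)$. Consequently the function
$$H=B\,(1-\mathrm{dist}(\cdot,Z)/h)_+,$$
taken to be zero if $Z$ is empty, is supported on a set of measure at most $Cph/a=Cz$. It satisfies $\mu_1\le H\le B$ and $|H_x|\le B/h$. Define
$$
\eta'=1-\int H+(H-\mu_1)-\langle\mu_2\rangle_a .
$$
This function has mass $\Phi$ and is nonnegative for small $z$. Moreover,
$$\mathrm{KL}(\eta'|\Phi)\le\Phi^{-1}\int(\eta'-\Phi)^2\le Cz.$$

Up to a constant, $\eta'+\mu_\infty=H+(\mu_2-\langle\mu_2\rangle_a)$. The bound $\hat w\le C\xi^2$ gives $|H|_\tau^2\le CA\varepsilon^2\int H_x^2\le Cz$.

The difference between a Dirac mass and the averaging kernel has a primitive supported in $[-a,a]$ and bounded by $1/2$. Thus $\mu_2-\langle\mu_2\rangle_a=\psi_x$ with $|\psi|\le a\langle\mu_2\rangle_a$. The bound $\hat w\le C\xi^{-2}$ now gives
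$$
|\psi_x|_\tau^2\le CA\varepsilon^{-2}\int\psi^2\le CA\varepsilon^{-2}a^2p=Cz .
$$
Inserting these estimates into (23) yields $c\le Cz$. ∎

## 5 Agent-based Model

Lemma 2 holds for arbitrary measures, so it applies directly to a finite swarm. Consider $N$ agents with positions $X_i\in\Omega$ and empirical measure $\rho^N$. A fixed set $\mathcal P$ of agents is plastic.

We choose $L<|\mathcal P|$ *posts* $y_1,\dots,y_L\in\Omega$. At each time, the posts are held by distinct plastic agents $i(1),\dots,i(L)$, which are the leaders. Let $Q(x)=\sum_{j=1}^d(1-\cos x_j)$, so that $Q(x)\asymp|x|^2$. The dynamics is

$$
dX_i=\Big[\frac1N\sum_{j\ne i}f(X_i-X_j)+u_i\Big]dt+\sqrt{2D}\,dW_i,\tag{25}
$$

where the $W_i$ are independent Wiener processes. Followers have $u_i=0$. Each leader is tethered to its post:
$$u_{i(l)}=-KD\,\nabla Q(X_{i(l)}-y_l).$$
Roles switch by handover. Post $l$ passes from its holder $i$ to each plastic follower $j$ at rate
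$$\min\{1,\exp[KQ(X_i-y_l)-KQ(X_j-y_l)]\}.$$
No density is estimated, and no interaction force is measured or cancelled.

**Theorem 10 (Finite swarms).** *Let $w$ be stable, with $\hat w(\xi)\asymp|\xi|^{2s}$ on $|\xi|_\infty\le2$ for some $s>d/2$. For every $\delta>0$ there are $M,C_0,\varepsilon_0>0$, depending only on $w$ and $\delta$, with the following property. Suppose that $A\ge1$, $K=AN^4$ and*

$$
MN^{-1/d}\le\varepsilon\le\varepsilon_0,\qquad
\sum_{|k|_\infty>N^{1/d}/M}\hat w(\varepsilon k)\le\varepsilon^{2s},\qquad
A\varepsilon^{2s}\ge\log(AN).\tag{26}
$$

*Then every probability measure $\bar\rho$ admits $L\le C_0N\varepsilon^d$ posts such that, for any $\mathcal P$ with $|\mathcal P|>L$ and any initial state,*
$$
\lim_{t\to\infty}\mathbb E\,\mathcal W(\rho^N(t),\bar\rho)\le\delta .
$$
*Each plastic agent leads for a long-run fraction $L/|\mathcal P|$ of the time.*

**Proof.** By compactness and (12), finitely many positive trigonometric polynomials form a $\delta/2$-net of the probability measures. It is therefore enough to achieve accuracy $\delta/2$ for one such polynomial $\sigma$. Below, $C$ depends only on $w$ and $\sigma$.

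For large $N$, Appendix B provides $c>0$ and points $z_1,\dots,z_N$ at mutual distance at least $cN^{-1/d}$. Their empirical measure $\sigma^N$ satisfies, for every $\beta>0$,

$$
|\hat\sigma^N(k)-\hat\sigma(k)|\le C_\beta N^{-\beta}\qquad(|k|_\infty\le cN^{1/d}).\tag{27}
$$

Take $M\ge\max(1,2/c)$. By (26), $\varepsilon^{-d}\le N$, so a small $\varepsilon_0$ forces $N$ to be large.

*Choice of the posts.* Fix an integer $m>\max(3,\deg\sigma)$ and $R\ge1$, and put $n=\lfloor1/(m\varepsilon)\rfloor$. For small $\varepsilon_0$ we have $1/(2\varepsilon)\le mn\le1/\varepsilon$.

The posts are those $z_i$ with $Q(mz_i)\le R^2/n^2$. They lie in $m^d$ balls of radius $C_dR\varepsilon$. By separation,
$$L\le C(mR)^dN\varepsilon^d.$$
Let $\mu=N^{-1}\sum_l\delta_{y_l}$, so that $\mu\le\sigma^N$.

The polynomial $(J_nQ)(mx)$ has degree at most $m(n+1)\le2/\varepsilon\le cN^{1/d}$. It has at most $5^dN$ nonzero coefficients. Since it is nonnegative, each is bounded by $\int J_nQ\le C_d/n^2$. By (14) and (27), its integral against $\sigma^N$ is at most $2\int J_nQ$ for large $N$. Therefore

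$$
\int\Theta\,d(\sigma^N-\mu)\le\frac{n^2}{R^2}\int(J_nQ)(mx)\,d\sigma^N\le\frac{C_d}{R^2}.\tag{28}
$$

*Spectral estimates.* The frequencies in (8) satisfy $\frac34\varepsilon m|j|_\infty\le\varepsilon|mj+k|_\infty\le2$. We claim that

$$
\Lambda\le\frac C{A\varepsilon^{2s}m^{2s}},\qquad|\sigma^N|_\tau^2\le CA\varepsilon^{2s}.\tag{29}
$$

The first bound holds because $\sum_{j\ne0}|j|^{-2s}<\infty$. For the second, (26) controls the modes above $N^{1/d}/M$. By (27), the other modes contribute at most $2|\sigma|_\tau^2+C_\beta AN^{1-2\beta}$. This is at most $CA\varepsilon^{2s}$ for large $\beta$.

Smoothing test functions with $J_{\lfloor1/\varepsilon\rfloor}$ and using (27) also gives $\mathcal W(\sigma^N,\sigma)\le C\varepsilon$.

*The invariant law.* Define
$$
\mathcal E=\tfrac12|\rho^N|_\tau^2+\frac KN\sum_lQ(X_{i(l)}-y_l).
$$
The drift in (25) is $-DN\nabla_i\mathcal E$. The handover rates satisfy detailed balance with respect to $e^{-N\mathcal E}$. Thus the law proportional to $e^{-N\mathcal E}$, on positions and assignments, is invariant.

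The drift is bounded, the noise is nondegenerate, and the state space is compact. Handover rates are bounded above and below by positive constants, and they connect all assignments because $|\mathcal P|>L$. By Doeblin's theorem, the process converges to this law in total variation from every state. Ergodicity and symmetry give the stated fraction of time spent leading.

Condition the invariant law on an assignment, and let $\mathcal Z=\int_{\Omega^N}e^{-N\mathcal E}$. Relative entropy with respect to the uniform law is nonnegative, so $N\mathbb E\mathcal E\le-\log\mathcal Z$.

Place the leaders at their posts and the other agents at the remaining $z_i$. This configuration has $\mathcal E=\frac12|\sigma^N|_\tau^2$. With respect to the largest displacement of an agent, $\mathcal E$ has Lipschitz constant at most $C(A\varepsilon^{-d-1}+K)\le CK$. Integrating over displacements of size at most $1/K$ gives
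$$
\mathcal Z\ge(c_d/K)^{dN}\exp\big[-N(\tfrac12|\sigma^N|_\tau^2+C)\big].
$$
This holds for every assignment. By (26) and (29),

$$
\mathbb E\,\mathcal E\le\tfrac12|\sigma^N|_\tau^2+C\log(AN)\le CA\varepsilon^{2s}.\tag{30}
$$

*Conclusion.* The leaders are not exactly at their posts, so $\mu\le\rho^N$ may fail. That hypothesis enters Lemma 2 only through (10).

The function $\varphi\Theta$ has Lipschitz constant at most $C_d\,mn^{d+1}\le C_d\varepsilon^{-d-1}\le C_dN^2$. Hence (10) holds for $\rho^N$ up to the error
$$
C_dN^2\cdot\frac1N\sum_l|X_{i(l)}-y_l|\le C_dN^2(\mathcal E/K)^{1/2}=C_d(\mathcal E/A)^{1/2}.
$$
Add this error to (9), applied to $\rho^N$ and $\sigma^N$, and take expectations. By (28)–(30),
$$
\mathbb E\,\mathcal W(\rho^N,\sigma)\le C\big(m^{-1}+R^{-2}+m^{-s}+\varepsilon^s+\varepsilon\big).
$$
Choose $m$ and $R$ large, and then $\varepsilon_0$ small. ∎

**Corollary 11 (A bounded number of leaders).** *In every dimension there is a Schwartz shape $w$ with the following property. For each $\delta>0$ there is $L_0$ such that, for all large $N$, at most $L_0$ leaders hold the swarm within expected Wasserstein distance $\delta$ of any prescribed probability measure, in the long run and from any initial state. The range is $C_\delta N^{-1/d}$, and $A$ and $K$ are fixed powers of $N$. Only the posts depend on the target, and $L_0+1$ plastic agents suffice.*

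**Proof.** Take an integer $s>d/2$ and $\hat w(\xi)=|\xi|^{2s}\zeta(\xi)$. Here $\zeta\ge0$ is smooth, even, positive on $|\xi|_\infty\le2$ and supported in $|\xi|_\infty\le3$. Set $\varepsilon=3MN^{-1/d}$ and $A=N^{1+2s/d}$. The sum in (26) vanishes, and the other conditions hold for large $N$. Theorem 10 gives $L\le C_0(3M)^d$. ∎

**Remark.** Theorem 10 also covers more familiar shapes, with the same formula for $A$ and a large constant $C_\delta$.

- Let $\hat w=|\xi|^{2s}e^{-|\xi|^2}$, with $s>d/2$ an integer. The sum in (26) is at most $C\varepsilon^{-d}\exp[-\varepsilon^2N^{2/d}/(2M^2)]$. The range $\varepsilon=C_\delta N^{-1/d}\sqrt{\log N}$ gives $L=O((\log N)^{d/2})$.
- For the balanced Morse shape on the circle, $s=1$ and the sum is at most $CM/(\varepsilon^2N)$. The range $\varepsilon=C_\delta N^{-1/4}$ gives $L=O(N^{3/4})$.

We do not claim that these two counts are optimal.

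## 6 Conclusions

For strong, short-range, stable interactions, the plasticity needed to settle near a generic density is decided by the integral of the potential. If it is nonzero, almost every agent must be plastic. If it vanishes, any positive fraction suffices, because the followers themselves interpolate between the stations. At the agent level, a suitable potential lets a bounded number of unrecognized leaders shape an arbitrarily large swarm.

These results have costs and limits. Leaders' speeds and switching rates are bounded for each design, but we do not bound them uniformly in $A$, $\varepsilon$ or $N$. Corollary 11 uses a strength that grows polynomially with $N$. The initial relaxation may be slow, and we have no estimate of the mixing time of the finite swarm. The lower bounds concern swarms that settle, so they do not exclude strategies that keep the density permanently in motion. The sharp order in two dimensions, and the least number of leaders for Morse interactions at finite $N$, remain open.

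## Appendix A Transport estimate

**Lemma 12.** *Under the assumptions of Sec. 3.4, inequality (22) holds with the constant $C_\gamma\sum_k(1+|k|)^{1+\gamma}|\hat b(k)|$, where $C_\gamma$ depends only on $\gamma$.*

**Proof.** Let $I=D^{-1}\int\nu\,b\cdot\nabla(U*\nu)$. Expand $I$ in Fourier series and add its complex conjugate, exchanging the two indices. This gives
$$
2I=i\sum_{k,l}\hat b(l-k)\cdot\big(k\tau(k)-l\tau(l)\big)\,\hat\nu(k)\overline{\hat\nu(l)} .
$$
Set $\omega(k)=\tau(k)$ for $k\ne0$ and $\omega(0)=\tau_1$. Integrating (20) in the radial variable gives $\omega(k)\le(1+|k-l|)^\gamma\omega(l)$ for all $k,l$.

If $|k-l|\le|k|/2$, the mean value theorem and (20) give
$$|k\tau(k)-l\tau(l)|\le(1+\gamma)2^\gamma|k-l|\,\omega(k).$$
Otherwise $|k|+|l|\le5|k-l|$, and we bound the two terms separately. In both cases,
$$
|k\tau(k)-l\tau(l)|\le C_\gamma(1+|k-l|)^{1+\gamma}\sqrt{\omega(k)\omega(l)} .
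$$
Young's convolution inequality completes the proof, since $\sum_k\omega(k)|\hat\nu(k)|^2=|\nu|_\tau^2+\tau_1$. ∎

## Appendix B Reference configurations

**Lemma 13.** *Let $\sigma$ be a smooth positive probability density. There is $c>0$ such that, for every large $N$, some $N$ points at mutual distance at least $cN^{-1/d}$ satisfy (27) for every $\beta>0$, with $C_\beta$ independent of $N$.*

**Proof.** Let $h=\lfloor N^{1/d}\rfloor$, and take $N$ so large that $N\le2h^d$. Let $\Gamma\subset\Omega$ be the group of order $N$ generated by $2\pi N^{-1}(1,h,\dots,h^{d-1})$.

The average of $e^{il\cdot y}$ over $\Gamma$ is one if
$$l_1+hl_2+\dots+h^{d-1}l_d\equiv0\pmod N,$$
and zero otherwise. Let $\Gamma^\perp$ denote the set of solutions. If $l\in\Gamma^\perp$ and $|l|_\infty<h$, the sum has absolute value at most $h^d-1<N$, so it vanishes. Successive reduction modulo $h$ then gives $l=0$. Thus nonzero elements of $\Gamma^\perp$ satisfy $|l|_\infty\ge h$.

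A nonzero element of $\Gamma$ has the form $2\pi\theta(1,h,\dots,h^{d-1})$ with $1/N\le|\theta|\le1/2$. Suppose that each $h^j\theta$, $0\le j<d$, were at distance less than $1/(2h)$ from an integer. Induction on $j$ would give $|h^j\theta|<1/(2h)$. Hence $|\theta|<1/(2h^d)\le1/N$, which is impossible. The points of $\Gamma$ are therefore at mutual distance at least $\pi/h$.

By Moser's theorem [19], there is a smooth diffeomorphism $\Psi$ of $\Omega$ that pushes the uniform measure to $\sigma$. Take the points $\Psi(\Gamma)$. They have the required separation because $\Psi^{-1}$ is Lipschitz. Expanding $e^{-ik\cdot\Psi}$ in Fourier series gives
$$
\hat\sigma^N(k)-\hat\sigma(k)=\sum_{l\in\Gamma^\perp\setminus\{0\}}\int e^{-i(l\cdot y+k\cdot\Psi(y))}\,dy .
$$
Suppose that $|k|_\infty\le cN^{1/d}$ with $c$ small. Then each phase has gradient of size at least $|l|/2$, and its derivatives of each fixed order are $O(|l|)$. Integrating by parts $j$ times bounds the integral by $C_j|l|^{-j}$. For $j>d$, the sum is at most $C_jh^{d-j}$. Since $j$ is arbitrary, (27) follows. ∎

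## References

[1] G. C. Maffettone, A. Boldini, M. di Bernardo, and M. Porfiri, "Bio-inspired density control of multi-agent swarms via leader-follower plasticity," arXiv:2507.15781.

[2] I. D. Couzin, J. Krause, N. R. Franks, and S. A. Levin, "Effective leadership and decision-making in animal groups on the move," *Nature*, vol. 433, pp. 513–516, 2005.

[3] G. C. Maffettone, A. Boldini, M. Porfiri, and M. di Bernardo, "Leader-follower density control of spatial dynamics in large-scale multi-agent systems," *IEEE Trans. Autom. Control*, vol. 70, pp. 6783–6798, 2025.

[4] A. Lama and M. di Bernardo, "Shepherding and herdability in complex multiagent systems," *Phys. Rev. Research*, vol. 6, L032012, 2024.

[5] L. Mertz, V. Nersesyan, and M. Rissel, "Controllability and exponential mixing in singular interacting particle systems," arXiv:2607.08435.

[6] D. Kalise, L. M. Moschen, and G. A. Pavliotis, "Mean-field feedback control on N-agent swarms: long-time local stabilization guarantees," arXiv:2612.45336.

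[7] M. di Bernardo, "Multi-scale control of large agent populations: from density dynamics to individual actuation," arXiv:2603.15160.

[8] M. R. D'Orsogna, Y. L. Chuang, A. L. Bertozzi, and L. S. Chayes, "Self-propelled particles with soft-core interactions: patterns, stability, and collapse," *Phys. Rev. Lett.*, vol. 96, 104302, 2006.

[9] A. J. Bernoff and C. M. Topaz, "Biological aggregation driven by social and environmental factors: a nonlocal model and its degenerate Cahn–Hilliard approximation," *SIAM J. Appl. Dyn. Syst.*, vol. 15, pp. 1528–1562, 2016.

[10] D. Cioranescu and F. Murat, "A strange term coming from nowhere," in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.

[11] S. Torquato, G. Zhang, and F. H. Stillinger, "Ensemble theory for stealthy hyperuniform disordered ground states," *Phys. Rev. X*, vol. 5, 021020, 2015.

[12] A. Nitanda, D. Wu, and T. Suzuki, "Convex analysis of the mean field Langevin dynamics," in *Proc. AISTATS*, 2022.

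[13] L. Chizat, "Mean-field Langevin dynamics: exponential convergence and annealing," *Trans. Mach. Learn. Res.*, 2022.

[14] S. Serfaty, "Mean field limit for Coulomb-type flows," *Duke Math. J.*, vol. 169, pp. 2887–2935, 2020.

[15] D. Bresch, P.-E. Jabin, and Z. Wang, "Modulated free energy and mean field limit," *Séminaire Laurent Schwartz — EDP et applications*, 2019–2020.

[16] I. H. Sloan and S. Joe, *Lattice Methods for Multiple Integration*. Oxford University Press, 1994.

[17] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[18] R. Holley and D. Stroock, "Logarithmic Sobolev inequalities and stochastic Ising models," *J. Stat. Phys.*, vol. 46, pp. 1159–1194, 1987.

[19] J. Moser, "On the volume elements on a manifold," *Trans. Amer. Math. Soc.*, vol. 120, pp. 286–294, 1965.
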